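# A Short Proof of the Optimizer Error Bound in Multiparametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solvable linear program, the distance of a feasible point from the optimal set is at most a constant times its objective gap, and the constant does not depend on the right-hand side. Filippi proved this bound for the output of an approximate multiparametric algorithm. We prove it by a single induction, for every feasible point, constraint matrix, and norm. The proof fixes one arbitrary improving direction for each sign pattern, and then needs only a ratio test and the triangle inequality. It uses no duality, compactness, or structure theory of polyhedra. When the matrix has full column rank and the objective is nonzero, a particular choice of directions recovers Filippi's explicit constant.

**Key Words.** Multiparametric programming, linear programming, error bounds, weak sharp minima, sign patterns.

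## 1. Introduction

An approximate method for multiparametric linear programming assigns to each parameter vector a feasible point with a nearly optimal objective value. In applications such as model predictive control, it is the point that is put to use. One therefore wants it to lie near a true optimizer, uniformly in the parameters.

Filippi (Ref. 1, Theorem 4.1) gave such a guarantee for parameters in the right-hand side: the distance from the optimal set is at most a fixed multiple of the objective gap. The proof slices the feasible polyhedron just below the optimal level and matches the vertices of the slice with the edges leaving the optimal face. It then decomposes the slice into vertices and rays, and passes from this local description to a global one.

Other routes to the bound are known. For a fixed right-hand side, it goes back to Mangasarian and Meyer (Ref. 2); see also Burke and Ferris (Ref. 3). The uniform version follows by applying Hoffman's error bound (Ref. 4) to the inequalities describing the optimal set. However, this only transfers the work to Hoffman's theorem, which has been proved through nearest points and compactness (Ref. 4), duality (Ref. 5), and tangent cones of polyhedral mappings (Ref. 6).

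The approach closest to ours splits the difference of two points into sign-compatible pieces, as in Cook, Gerards, Schrijver, and Tardos (Ref. 7). It rests on the conformal decomposition into elementary (that is, support-minimal) vectors of Fulkerson and Rockafellar (Refs. 8–9). Short proofs of Hoffman-type bounds along these lines appear in Refs. 10–12; see in particular Lemmas 3.2, 3.3, and 3.5 of Ref. 12. Written out from first principles, such a proof has three parts:

- (i) showing that a sign-compatible elementary vector exists;
- (ii) subtracting such vectors repeatedly, by a ratio test;
- (iii) excluding the pieces that add length but make no progress, for instance by choosing a nearest solution.

Parts (i) and (ii) are often obtained together from the Minkowski–Weyl theorem.

In this paper, we show that part (ii) is enough. The directions need not be elementary. They only have to come from a finite list fixed in advance, and an arbitrary representative of each sign pattern provides such a list. This removes (i). Moreover, we list only improving directions and stop at the first optimizer reached, which removes (iii). The bound, the ratio test, and the idea of taking a maximum over finitely many cases are all classical. Our contribution is this shortcut, which we have not seen elsewhere.

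Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4, which is not needed for that proof, recovers the constant of Ref. 1 under the rank assumption made there. The complexity estimates of Ref. 1 are independent of the error bound and are not discussed.

## 2. Multiparametric Setting

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$, and $F\in\mathbb R^{m\times p}$, the problem under study is

$$(\mathrm{LP}_\theta)\qquad \max_x\{c^Tx: Ax\le b+F\theta\}.$$

Let $\Theta\subseteq\mathbb R^p$ be any set of parameters for which $(\mathrm{LP}_\theta)$ has an optimizer, as is the case throughout Ref. 1. For $\theta\in\Theta$, write $\phi(\theta)$ for the optimal value and $X^*(\theta)$ for the optimal set. Fix any norm on $\mathbb R^n$, and put

$$d(x,S)=\inf\{\|x-s\|:s\in S\}.$$

The algorithms of Ref. 1 cover the parameter set by simplices. On a simplex with vertices $\theta^0,\dots,\theta^p$, they interpolate optimizers $x^j\in X^*(\theta^j)$ and return

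$$\hat x(\theta)=\sum_j\mu_jx^j,\qquad \hat\phi(\theta)=c^T\hat x(\theta),\tag{1}$$

where $\mu_0,\dots,\mu_p\ge0$ are the barycentric coordinates of $\theta$. The point $\hat x(\theta)$ is feasible, because

$$A\hat x(\theta)\le\sum_j\mu_j(b+F\theta^j)=b+F\theta.$$

Let $a_1^T,\dots,a_m^T$ be the rows of $A$. The *sign pattern* of $r\in\mathbb R^n$ is the list of the signs ($+$, $0$, or $-$) of $a_1^Tr,\dots,a_m^Tr$. We say that $r$ *conforms* to $v$ if

$$(a_i^Tr)(a_i^Tv)>0\qquad\text{whenever } a_i^Tr\ne0.$$

In particular, $r$ conforms to $v$ if the two vectors have the same sign pattern.

## 3. Optimizer Error Bound

**Theorem 3.1.** For some $C>0$ depending only on $A$, $c$, and the norm, the inequality

$$d(x,X^*(\theta))\le C\,[\phi(\theta)-c^Tx]\tag{2}$$

holds whenever $(\mathrm{LP}_\theta)$ has an optimizer and $x$ is feasible for $(\mathrm{LP}_\theta)$.

**Proof.** For each sign pattern occurring on $\{r:c^Tr=1\}$, pick one vector of that set having the pattern. The chosen vectors form a set $D$ with at most $3^m$ elements. Let $C>0$ be an upper bound on their norms. Since positive scaling preserves sign patterns,

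$$\text{if } c^Tv>0,\text{ then some } r\in D\text{ conforms to } v.\tag{3}$$

Fix $\theta$ and any $y\in X^*(\theta)$. We prove (2) for all feasible $x$ by strong induction on the number of nonzero entries of $A(y-x)$.

If $x$ is optimal, both sides of (2) vanish. Otherwise $c^T(y-x)>0$, so some $r\in D$ conforms to $y-x$. We have $Ar\neq0$, or else $y+r$ would be feasible and better than $y$. Set

$$t=\min\left\{\frac{a_i^T(y-x)}{a_i^Tr}: a_i^Tr\ne0\right\}>0,\qquad x'=x+tr.$$

By conformity and the choice of $t$, each $a_i^Tx'$ lies in the closed interval with endpoints $a_i^Tx$ and $a_i^Ty$. Hence $x'$ is feasible, and every zero entry of $A(y-x)$ remains zero in $A(y-x')$. An index attaining the minimum gives a new zero entry. The induction hypothesis thus applies to $x'$, and since $c^Tx'=c^Tx+t$,

$$
\begin{aligned}
d(x,X^*(\theta))&\le t\|r\|+d(x',X^*(\theta))\\
&\le Ct+C\,[\phi(\theta)-c^Tx-t]\\
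&=C\,[\phi(\theta)-c^Tx].\qquad\square
\end{aligned}
$$

Taking $x=\hat x(\theta)$ gives Theorem 4.1 and Corollary 4.1 of Ref. 1.

**Corollary 3.1.** With $C$ as in Theorem 3.1, the functions (1) satisfy, on every simplex,

$$d(\hat x(\theta),X^*(\theta))\le C\,[\phi(\theta)-\hat\phi(\theta)].$$

In particular, an objective error of at most $\epsilon$ implies an optimizer error of at most $C\epsilon$.

The optimizer $y$ in the proof only steers the steps and keeps them feasible. It may be arbitrarily far from $x$, and it need not be reached, as the next example shows.

**Example 3.1.** For $\theta>0$, consider

$$\max\{x_2: x_2\le\theta,\ -x_1+x_2\le0\}.$$

Three sign patterns occur on the line $r_2=1$, and we may take $D=\{(0,1),(1,1),(2,1)\}$. Let $x=(0,0)$ and $y=(M,\theta)$, with $M\ge2\theta$. Then $A(y-x)=(\theta,\theta-M)$, and the representative of this pattern is $r=(2,1)$. The ratio test gives $t=\theta$. One step therefore reaches the optimizer $(2\theta,\theta)$, however large $M$ is.

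Hoffman's bound, which was not used above, is itself a special case of Theorem 3.1.

**Corollary 3.2** (Hoffman, Ref. 4). There is a constant $H$, depending only on $A$ and the norm, such that for every nonempty set $P=\{z:Az\le w\}$ and every $x\in\mathbb R^n$,

$$d(x,P)\le H\max\{0,\ a_1^Tx-w_1,\ \dots,\ a_m^Tx-w_m\}.$$

**Proof.** Apply Theorem 3.1, with parameter $w$ and norm $\|z\|+|\tau|$, to

$$\max_{z,\tau}\{-\tau:\ \tau\ge0,\ a_i^Tz-\tau\le w_i,\ i=1,\dots,m\}.$$

The optimal value is $0$ and the optimal set is $P\times\{0\}$. The point $(x,\tau)$ is feasible when $\tau$ is the maximum in the statement, and its objective gap is $\tau$. $\square$

## 4. Explicit Constant

The statement of Theorem 4.1 in Ref. 1 asserts only that a constant exists, but its proof also supplies a value. We now obtain the same value. Assume, as in Ref. 1, that $A$ has full column rank. Assume also that $c\ne0$, since otherwise every feasible point is optimal.

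Call $r$ *basic* if, for some set $B$ of $n-1$ row indices, it is the unique solution of

$$a_i^Tr=0\quad(i\in B),\qquad c^Tr=1.$$

Let $D_0$ be the finite set of basic vectors. These are the negatives of the columns of the matrix $R$ of Ref. 1, so the constant found there is

$$C_0=\max\{\|r\|:r\in D_0\}.$$

The next proof is the standard support-reduction argument for elementary vectors (cf. Ref. 9).

**Proposition 4.1.** If $A$ has full column rank and $c^Tv>0$, then some basic vector conforms to $v$.

**Proof.** Consider the vectors $r$ that conform to $v$ and satisfy $c^Tr=1$; one of them is $v/c^Tv$. Choose one for which the set $Z=\{i:a_i^Tr=0\}$ is largest.

Suppose that some $u\ne0$ is orthogonal to $c$ and to all $a_i$ with $i\in Z$. By the rank assumption, $Au\ne0$. Among the ratios $a_i^Tr/a_i^Tu$ with $a_i^Tu\ne0$, let $s$ be one of least absolute value. Then

$$|s\,a_i^Tu|\le|a_i^Tr|,\qquad i=1,\dots,m,$$

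so $r-su$ conforms to $v$, and $c^T(r-su)=1$. Moreover, $A(r-su)$ vanishes on $Z$ and at the index defining $s$, which is outside $Z$. This contradicts the choice of $r$.

Hence $c$ and the vectors $a_i$, $i\in Z$, span $\mathbb R^n$. Completing $c$ to a basis with $n-1$ of these vectors shows that $r$ is basic. $\square$

**Corollary 4.1.** If $A$ has full column rank and $c\ne0$, then Theorem 3.1 and Corollary 3.1 hold with $C=C_0$.

**Proof.** The induction in Theorem 3.1 requires of $D$ only property (3) and the relations $c^Tr=1$, $\|r\|\le C$ for $r\in D$. By Proposition 4.1, these hold for $D_0$ and $C_0$. $\square$

Unrolling the induction with $D=D_0$ gives an optimizer $x^*$ such that $x^*-x$ is a nonnegative combination of basic vectors. For $x=\hat x(\theta)$, this is claim (8) of Ref. 1, the main geometric step of the original proof.

## 5. Conclusions

For solvable linear programs, the optimizer error bound follows from two facts: there are finitely many sign patterns, and a ratio test creates a new zero without losing feasibility. The bound is uniform in the parameters because the directions are chosen before the right-hand side is known. Degeneracy, unbounded optimal sets, and the absence of vertices need no separate treatment. Basic directions and the rank assumption enter only when the particular constant $C_0$ is wanted.
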